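# The Duality Gap as a Communication Barrier in Non-Convex Vertical Federated Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** In Vertical Federated Learning (VFL), $n$ devices hold different features of the same $s$ samples, and a loss is applied to the sum of their predictions. With non-convex local models, the Lagrangian reformulation has a duality gap. We show that this gap limits every communication protocol in the worst case. We assume a smooth convex loss, bounded predictions and unlimited local computation.

For any class of problems closed under three simple operations, a Lagrangian method sends $O(s)$ bits and has error at most the largest duality gap in the class plus any fixed $\delta>0$. Improving on this gap by $\delta$ takes $e^{\Omega(s)}$ bits, on instances with exponentially many local models.

The barrier persists, up to an absolute constant, for the squared loss and one-hidden-layer ReLU networks of width $T$ with bounded weights. For fixed $n\ge2$ and $T$, with $d$ normalized features per device and a suitable $s=\Theta(d)$, error $3n/T$ takes $O(d)$ bits. Error $cn/T$ takes $\Theta(d^2)$ bits, which is the order of the whole dataset.

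## 1 Introduction

The classical Lagrangian is a convenient way to write the VFL problem. It separates the loss from the local models, so the parties only exchange predictions and multipliers. Beznosikov et al. (2026) develop this view for linear models and obtain methods with compression, partial participation and noise. They also find that augmentation does not improve their convex guarantees. For non-convex local models they give an algorithm but no convergence theory.

The non-convex case has a new obstacle: the dual value can lie strictly below the optimum. Upper bounds on this gap for separable problems go back to Starr (1969) and Aubin and Ekeland (1976); see Bonnans et al. (2023) and Dey and Xu (2026) for recent results. These bounds describe one relaxation, and they leave open whether a different method could avoid the gap. An augmented Lagrangian, for example, can close it (Rockafellar, 1974).

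Existing lower bounds for split variables do not settle this. They concern convex problems and restricted methods (Chen et al., 2017; Luo et al., 2026), or estimation tasks (Tan and Han, 2026). We study three questions:

1. *How accurately can non-convex VFL be solved if communication does not grow with the size of the local data?*
2. *Can any reformulation improve on the classical Lagrangian?*
3. *Does the answer change for ordinary neural networks?*

### 1.1 Our contribution

All results assume a smooth convex loss and bounded predictions. We count communication only. The lower bounds allow arbitrary randomized protocols with any number of rounds.

• **Every duality gap gives a lower bound.** We turn any instance into larger instances on which protocols with little communication lose essentially its whole duality gap (Theorem 2).

• **Exact threshold.** For every class closed under this construction, the worst-case duality gap separates $O(s)$ bits from $e^{\Omega(s)}$ bits (Corollary 1). For all $L$-smooth losses and ensembles of $T$ models of norm at most $\rho_i$, the threshold is exactly $\frac{L}{2T}\sum_i\rho_i^2$ (Corollary 2).

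• **A quadratic barrier for ReLU networks.** With bounded weights, the squared loss and fixed $n$ and $T$, improving the Lagrangian guarantee by a large absolute constant raises the cost from $O(d)$ to $\Theta(d^2)$ bits (Theorem 3). These hard instances have polynomial size.

• **From low-degree polynomials to interactive protocols.** We prove that a certain hidden correlation between Gaussian feature blocks cannot be detected with $o(d^2)$ bits when $s=O(d)$ (Theorem 4). The proof converts a low-degree moment estimate into a bound for all protocols.

### 1.2 Technical preliminaries

Predictions carry the normalized inner product $\langle u,v\rangle=\frac1s\sum_ju_jv_j$ and its norm $\|\cdot\|$. Gradients and smoothness of the loss refer to this inner product. For weight vectors, $|w|$ is the ordinary Euclidean norm.

**Definition 1.** In a *$C$-bit protocol*, a server and $n$ devices send at most $C$ bits in total. The preceding messages determine who speaks. Each message is a measurable function of the sender's input, the preceding messages and shared randomness. At the end, each device outputs its model.

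In the lower bounds, everyone sees every message. We use the following standard facts.

- **(F1)** Relative entropy $\mathrm{KL}$ is convex, obeys data processing, and is superadditive over coordinates when the reference measure is a product. Also $\mathrm{TV}\le\sqrt{\mathrm{KL}/2}$, and for events $R,E$,
$$\mathrm{KL}(P(\cdot\mid R)\,\|\,P)=\ln\frac1{P(R)},\qquad Q(E)\le\frac{\mathrm{KL}(Q\|P)+\ln2}{\ln(1/P(E))}.$$
- **(F2)** Let $\mathsf N$ act on functions on $\{\pm1\}^s$ by multiplying Fourier coefficients of degree $k$ by $2^{-k}$. On densities, it flips each bit independently with probability $1/4$. Then $\|\mathsf Nf\|_4\le\|f\|_2$. A polynomial $p$ of degree at most $k$ in Gaussian variables satisfies $\|p\|_4\le3^{k/2}\|p\|_2$ and $\|p\|_2\le3^k\|p\|_1$ (O'Donnell, 2014).
- **(F3)** A ball of radius $R$ in a $k$-dimensional normed space has an $\varepsilon$-net of size at most $(1+2R/\varepsilon)^k$. A standard Gaussian $k\times d$ matrix has operator norm at most $\sqrt k+\sqrt d+t$ with probability at least $1-2e^{-ct^2}$. We also use the Hoeffding and Bernstein inequalities (Vershynin, 2018).

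## 2 Saddle Point Reformulation and Best Responses

**Reformulation.** A model on device $i$ produces predictions $z_i=g_i(A_i,w_i)\in\mathbb R^s$ from the local data $A_i$, and has a regularization cost $r_i$. Let $\mathcal S_i$ be the set of available pairs $(z_i,r_i)$. Only device $i$ knows $\mathcal S_i$, and only the server knows the loss $\ell$. The objective is

$$F=\ell\Big(\sum_{i=1}^nz_i\Big)+\sum_{i=1}^nr_i.\tag{1}$$

We let each device output a *$T$-ensemble*, that is, a convex combination of at most $T$ elements of $\mathcal S_i$. The case $T=1$ is the general non-convex problem. Write $F_T^*$ for the minimum of (1) over $T$-ensembles. The *error* of an output is $F-F_T^*$.

**Assumption 1.** The loss $\ell:\mathbb R^s\to\mathbb R$ is convex and $L$-smooth. Each $\mathcal S_i$ is nonempty and compact, and its predictions satisfy $\|z_i\|\le\rho_i$. We write $\rho=\sum_i\rho_i$.

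The Lagrangian dual value is

$$F_{\rm dual}=\sup_y\ \inf_{z,\ (z_i,r_i)\in\mathcal S_i}\Big[\ell(z)+\sum_ir_i+\Big\langle y,\sum_iz_i-z\Big\rangle\Big].\tag{2}$$

**Where does the gap come from?** A *mixed model* is a tuple $\mu=(\mu_1,\dots,\mu_n)$ of finitely supported distributions on the sets $\mathcal S_i$. We attach two values to it. The first uses the mean predictions:

$$F_{\rm mix}(\mu)=\ell\Big(\sum_i\mathbb E_{\mu_i}z_i\Big)+\sum_i\mathbb E_{\mu_i}r_i.$$

The second, $F_T(\mu)$, is the expected objective when each device independently draws $T$ models from $\mu_i$ and averages them.

The minimax theorem, applied to the compact convex hulls of the sets $\mathcal S_i$, gives $F_{\rm dual}=\min_\mu F_{\rm mix}(\mu)\le F_T^*$. So (2) optimizes over mixtures, and the gap is the price of returning to $T$ models.

**Basic method.** For a fixed multiplier, (2) splits over the devices. Algorithm 1 averages their best responses.

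> **Algorithm 1.** Best responses with independent sampling
>
> **Input:** number of rounds $K\ge2$, ensemble size $T$. Set $\tilde z^0=0$ and $\gamma_k=2/(k+2)$.
>
> **For** $k=0,\dots,K-1$:
> 1. The server rounds $\nabla\ell(\tilde z^k)$ to accuracy $L\rho/K$ and sends the result $y^k$.
> 2. Device $i$ finds $(z_i^k,r_i^k)\in\arg\min_{(z,r)\in\mathcal S_i}[\langle y^k,z\rangle+r]$.
> 3. Device $i$ rounds $z_i^k$ to accuracy $\rho_i/K$ and sends the result $\tilde z_i^k$.
> 4. Device $i$ sets $\mu_i^{k+1}=(1-\gamma_k)\mu_i^k+\gamma_k\delta_{(z_i^k,r_i^k)}$.
> 5. The server sets $\tilde z^{k+1}=(1-\gamma_k)\tilde z^k+\gamma_k\sum_i\tilde z_i^k$.
>
> **Output:** each device averages $T$ independent draws from $\mu_i^K$.

Since $\gamma_0=1$, no initial distribution is needed.

**Theorem 1.** *Under Assumption 1, Algorithm 1 satisfies*

$$F_{\rm mix}(\mu^K)\le F_{\rm dual}+\frac{12L\rho^2}{K},\qquad F_T(\mu^K)\le F_{\rm mix}(\mu^K)+\frac L{2T}\sum_i\rho_i^2.$$

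*Given a bound $\|\nabla\ell(0)\|\le G$, it sends $O\big(Kns\log(K+KG/(L\rho))\big)$ bits.*

The proof is in Appendix A.1. We do not claim this method as new. It is the Frank–Wolfe method (Jaggi, 2013) with randomized rounding as in Bonnans et al. (2023). For its use with distributed features see Bellet et al. (2015), and for neural networks see Barron (1993) and Bach (2017). Our contribution is to show that it is optimal.

## 3 Optimality of the Reformulation

### 3.1 From a duality gap to a lower bound

**Definition 2.** An *$(N,M)$-derived instance* is obtained from a given instance by three operations.

1. **Replicate the samples.** Take $N$ blocks and average the loss over them. A model is now a sequence of $N$ original models, with concatenated predictions and averaged cost.
2. **Restrict the models.** Each device keeps a list of $M$ such models.
3. **Add a linear model at the server.** For private vectors $h^1,\dots,h^M$, use the loss
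$$\ell'(z)=\min_{h\in\operatorname{conv}\{h^1,\dots,h^M\}}\frac1N\sum_{u=1}^N\ell(z_u+h_u).$$

A class of instances is *closed* if it contains all instances derived from its members.

The last operation gives the label holder its own features, with weights in a simplex. All three operations preserve $L$ and $\rho_i$. Indeed, $\ell'$ is convex by partial minimization, and $\ell'-\frac L2\|\cdot\|^2$ is a minimum of concave functions.

**Theorem 2.** *Fix an instance satisfying Assumption 1, a mixed model $\mu$, an integer $T\ge1$ and $\delta\in(0,1)$. There is $c>0$ such that the following holds for all large $N$ and all $M$ with $N^2\le M\le e^{cN}$.*

*(a) Some $(N,M)$-derived instance has $F_T^*\ge F_T(\mu)-\delta$ and $F_{\rm dual}\le F_{\rm mix}(\mu)+\delta$.*

*(b) For every protocol that outputs $T$-ensembles and sends at most $cM$ bits, some $(N,M)$-derived instance satisfies*

$$F_1^*\le F_{\rm mix}(\mu)+\delta,\qquad \mathbb P\big[F(\text{output})\ge F_T(\mu)-\delta\big]\ge1-\delta.$$

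*In both parts, $\|\nabla\ell'(0)\|\le\|\nabla\ell(0)\|+2L\rho$.*

The proof is in Appendix A.3. In part (b), single models attain the value of the relaxation. Still, no protocol with few bits does noticeably better than independent sampling.

### 3.2 The exact threshold

**Corollary 1.** *Let $\mathcal C$ be a closed class satisfying Assumption 1 with common $n$, $L$ and $\rho_i$. Fix $T$ and $\delta>0$, and let*

$$\Gamma_T=\sup_{\mathcal C}\,(F_T^*-F_{\rm dual}).$$

*(a) Algorithm 1 with $K\ge12L\rho^2/\delta$ has expected error at most $\Gamma_T+\delta$ on every instance of $\mathcal C$.*

*(b) There are $c,G>0$ such that, for infinitely many $s$, expected error at most $\Gamma_T-\delta$ on all instances of $\mathcal C$ with $s$ samples and $\|\nabla\ell(0)\|\le G$ requires $e^{cs}$ bits.*

On the instances in (b), the protocol in (a) sends $O(s)$ bits.

**Corollary 2.** *For the class of all instances satisfying Assumption 1,*

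$$\Gamma_T=\frac L{2T}\sum_{i=1}^n\rho_i^2.$$

*The lower bound holds for all large $s$, even on instances where $F\ge0$ and single models attain $F=0$.*

Communication limits can therefore force over-parameterization. One model per device may fit the data exactly, while a protocol with subexponential communication needs ensembles of size $\Omega(1/\varepsilon)$ to reach loss $\varepsilon$.

The closest results we know concern combinatorial auctions. Nisan (2002) combines random set systems with disjointness, and Nisan and Segal (2006) relate communication to prices. Dobzinski and Vondrák (2013) obtain communication bounds from symmetry gaps. Theorem 2 uses the same idea of hiding a good solution among random ones. Its form, in which every gap instance yields hardness, follows Raghavendra (2008), whose result is computational and assumes the Unique Games Conjecture.

## 4 Extension to Neural Networks

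Section 3 lets the devices hold arbitrary lists of models. A fixed architecture is not closed under the operations of Definition 2, so it might escape the barrier. We now show that ReLU networks do not.

**Assumption 2.** The loss is $\ell(z)=\frac12\|z-b\|^2$ with $\|b\|\le7n$, and there is no regularization cost. Device $i$ holds $A_i\in\mathbb R^{s\times d}$ with $\lambda_{\max}(A_i^\top A_i)\le s$. It trains a network

$$f_i(a)=\sum_{k=1}^Tx_{ik}\,\sigma(a^\top w_{ik}+\beta_{ik}),\qquad \sigma(t)=\max\{t,0\},$$

with $\sum_k|x_{ik}|\le1$, $|w_{ik}|\le1$ and $|\beta_{ik}|\le1$.

By homogeneity of $\sigma$, these networks are exactly the $T$-ensembles of signed neurons. Thus Assumption 1 holds with $L=1$ and $\rho_i=2$.

**Theorem 3.** *There are absolute constants $c,c_0>0$ and an even integer $c_1$ with the following property. Let $n\ge2$, $T\ge1$, $d\ge c_0(nT)^{12}$ and $s=c_1(nT)^3d$. Consider all instances satisfying Assumption 2.*

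*(a) Algorithm 1 with $K=48nT$ has expected error at most $3n/T$ and sends $O(n^2Ts\log(nT))$ bits.*

*(b) Every protocol with expected error at most $cn/T$ on all these instances sends at least*

$$\frac{c\,d^2}{n^4T^8}\quad\text{bits}.$$

*This holds even if the labels are public.*

The proof is in Appendix A.5. For fixed $n$ and $T$, part (b) is tight. By (F3), the devices can send their matrices to any fixed relative accuracy in operator norm with $O(sd)=O(d^2)$ bits. The server then solves the problem and returns rounded weights.

**Why is the optimum hard to find?** Networks of width $T$ fluctuate around their infinite-width limit with variance of order $1/T$. We hide one network on each device so that these fluctuations partly cancel. On its own, the nonzero part of each feature matrix is exactly Gaussian. The next theorem says that the cancellation is invisible to protocols with few bits.

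**Theorem 4.** *Let $d\ge T$ and $\zeta_1,\dots,\zeta_n\in\{\pm1\}$. Let $\chi:\mathbb R^T\to[-1,1]$ be orthogonal, under the standard Gaussian measure, to all polynomials of degree at most three. Consider two laws for $A_1,\dots,A_n\in\mathbb R^{s\times d}$.*

- *Under the null law, all entries are independent standard Gaussians.*
- *Under the planted law, draw a uniform $U\in\{\pm1\}^s$ and independent uniform orthonormal frames $W_i\in\mathbb R^{d\times T}$. Given these, all rows are independent, and row $j$ of $A_i$ has density $1+\frac12\zeta_iU_j\chi(W_i^\top a)$ relative to $\mathcal N(0,I_d)$.*

*For every $C$-bit protocol, the two laws of the transcript are at total variation distance at most*

$$\frac{50T^2}{d}\sqrt{s\Big(n^2+\frac{nTC}{d}\Big)}.$$

The proof, in Appendix A.4, has three parts. First, it is enough to show that the restriction a transcript places on any one device leaves $U$ almost uniform. Second, this restriction lowers the entropy of $U$ by only $O(TC/d)$ and barely changes its low-degree moments. Third, these two properties together imply near-uniformity in the presence of noise.

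Moment matching along hidden directions is due to Diakonikolas et al. (2017). Our moment estimate is a standard low-degree calculation (Kunisky et al., 2019; Damian et al., 2024). The use of noise resembles Haramaty et al. (2018), who restrict the tests; here the tests are arbitrary and the source has high entropy. Quadratic communication bounds are known for exact or high-precision linear algebra (Sun and Wang, 2012; Dagan et al., 2019). In Theorem 3, the accuracy and the smoothness constants do not depend on $d$.

**Other reformulations.** The lower bounds apply to augmented Lagrangians, ADMM, split learning with local steps, and the non-convex extragradient method of Beznosikov et al. (2026). Suppose a method exchanges a constant number of $s$-dimensional vectors per round, with $O(\log d)$ bits per entry. In the setting of Theorem 3 with fixed $n$ and $T$, it needs $\Omega(d/\log d)$ rounds to reach error $cn/T$. Error $3n/T$ takes a number of rounds independent of $d$.

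**Limitations.** The results concern worst-case training error, and the best responses in Algorithm 1 can be computationally hard. For ReLU networks we locate the threshold only up to an absolute constant. We have not optimized the powers of $n$ and $T$.

## Appendix A. Missing Proofs

### A.1 Proof of Theorem 1

Let $z^k$ and $r^k$ be the total mean prediction and cost under $\mu^k$, with $z^0=0$ and $r^0=0$. Put $F^k=\ell(z^k)+r^k$. Let $(z^*,r^*)$ be the corresponding pair for an optimal mixed model.

Rounding gives $\|\tilde z^k-z^k\|\le\rho/K$, and hence $\|y^k-\nabla\ell(z^k)\|\le2L\rho/K$. The total best response $v=\sum_iz_i^k$, $r=\sum_ir_i^k$ satisfies $\|v-z^*\|\le2\rho$. Therefore

$$\begin{aligned}
\langle\nabla\ell(z^k),v-z^k\rangle+r-r^k
&\le\langle\nabla\ell(z^k),z^*-z^k\rangle+r^*-r^k+\frac{4L\rho^2}K\\
&\le F_{\rm dual}-F^k+\frac{4L\rho^2}K.
\end{aligned}$$

Set $e_k=F^k-F_{\rm dual}-4L\rho^2/K$. Smoothness gives

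$$e_{k+1}\le(1-\gamma_k)e_k+2L\rho^2\gamma_k^2.$$

Since $\gamma_0=1$, induction gives $e_k\le8L\rho^2/(k+2)$ for $k\ge1$. This proves the first inequality.

The sampled total prediction has mean $z^K$. By independence, its mean squared distance from $z^K$ is at most $\sum_i\rho_i^2/T$. Smoothness gives the second inequality.

The bit count follows from (F3), since $\|z_i^k\|\le\rho_i$ and $\|\nabla\ell(\tilde z^k)\|\le G+2L\rho$. ∎

### A.2 Two lemmas

Let party $i$ have an input $X_i$ with law $P_i$. Under the *null law* $P$, the inputs are independent. Under the *planted law* $Q$, they have the same marginals and are independent conditionally on a finite random variable $U\sim\nu$. For an event $R_i$ concerning only $X_i$, let $\nu_{R_i}$ be the planted law of $U$ given $X_i\in R_i$.

In a deterministic protocol, the inputs that produce a given transcript form a rectangle $R=\prod_iR_i$. The first lemma is a one-sided rectangle bound in the style of Razborov (1992).

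**Lemma 1.** *For a deterministic $C$-bit protocol, the total variation distance between the null and planted transcripts is at most*

$$\sum_i\mathbb E_P\,\mathrm{TV}(\nu_{R_i},\nu).$$

*Moreover, the numbers $k_i=\ln(1/P_i(R_i))$ satisfy $\sum_i\mathbb E_Pk_i\le C$.*

*Proof.* Fix a rectangle with $P(R)>0$. The function $\varphi_i(U)=Q(X_i\in R_i\mid U)/P_i(R_i)$ is the density of $\nu_{R_i}$ relative to $\nu$. Conditional independence gives

$$\frac{Q(R)}{P(R)}=\mathbb E_\nu\prod_i\varphi_i\ge\mathbb E_\nu\prod_i\min\{\varphi_i,1\}\ge1-\sum_i\mathbb E_\nu(1-\varphi_i)_+.$$

The last sum equals $\sum_i\mathrm{TV}(\nu_{R_i},\nu)$. The distance between the transcripts is $\sum_R(P(R)-Q(R))_+$, which proves the first claim.

For the second, $\sum_i\mathbb E_Pk_i=\mathbb E_P\ln(1/P(R))$ is the entropy of a variable with at most $2^C$ values. ∎

Every bound we derive from Lemma 1 extends to randomized protocols by averaging over the randomness.

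For a function on the cube, a superscript $\le D$ denotes its Fourier part of degree at most $D$. Unmarked norms and expectations in the next lemma use the uniform measure.

**Lemma 2.** *Let $q$ be a probability density on $\{\pm1\}^s$ with relative entropy $\kappa$ from the uniform measure. For an integer $D\ge1$, put $\eta=\|q^{\le2D}-1\|_2$. Then*

$$\|\mathsf Nq-1\|_1\le\eta+4\sqrt{\frac{2\kappa+1}{D}}.$$

*Proof.* We may assume $\eta\le2$. Fix $f$ with $|f|\le1$, and split $\mathsf Nf=l+h$, where $l=\mathsf N(f^{\le D})$. Then

$$\mathbb E[f(\mathsf Nq-1)]=(\mathbb E_ql-\mathbb El)+\mathbb E_qh.$$

The first term is at most $\eta$ by Cauchy–Schwarz.

For the second term, $\|h\|_2\le2^{-D}$. So the event $E=\{|h|>2^{-D/2}\}$ has uniform probability at most $2^{-D}$. By (F1), its probability under $q$ is at most $(2\kappa+1)/D$.

It remains to control the size of $h$ on $E$. The polynomial $l^2$ has degree at most $2D$, so (F2) gives

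$$\mathbb E_ql^2=\mathbb E[l^2q^{\le2D}]\le\|l\|_4^2(1+\eta)\le3.$$

Since $|\mathsf Nf|\le1$, we get $\|h\|_{L^2(q)}\le1+\sqrt3\le3$. Cauchy–Schwarz on $E$ now yields

$$\mathbb E_qh\le2^{-D/2}+3\sqrt{\frac{2\kappa+1}D}\le4\sqrt{\frac{2\kappa+1}D}.$$

Take the supremum over $f$. ∎

### A.3 Proof of Theorem 2 and its corollaries

Constants here may depend on the base instance, $\mu$, $T$ and $\delta$. Put $\bar z=\sum_i\mathbb E_{\mu_i}z_i$.

**Construction.** Let $U=(U_1,\dots,U_n)$, where $U_i$ consists of $N$ draws from $\mu_i$ and all draws are independent. Thus $U_i$ is a model for the replicated samples. Define its correction $h(U)$ block by block:

$$h(U)_u=\bar z-\sum_iz_{i,u}.$$

Each block is centered and has norm at most $2\rho$.

Under the null law, device $i$ receives $M$ independent copies of $U_i$. Independently, the server receives $M$ copies of $U$ and uses their corrections as $h^1,\dots,h^M$. The gradient $\nabla\ell'(0)$ is the gradient of the replicated loss at a minimizing $h$, which gives the stated bound on its norm.

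Under the planted law, draw one more copy of $U$. Each party replaces an independent, uniformly chosen entry of its list by its part of this copy. The server's part is all of $U$. This leaves each party's marginal law unchanged.

**Planted instances.** Choose the planted models and the planted correction. Every block then has loss $\ell(\bar z)$, and the total cost concentrates around $\sum_i\mathbb E_{\mu_i}r_i$. So $F_1^*\le F_{\rm mix}(\mu)+\delta$ with probability tending to one.

**Null instances.** Describe each device's ensemble by $T$ distinct list positions and a weight vector in the simplex, allowing zero weights. Let $Z_u$ and $r_u$ be the resulting total prediction and cost in block $u$. By convexity, the objective is at least

$$\min_{t\le M}\ \frac1N\sum_{u=1}^N\Big[\ell(Z_u)+r_u+\langle\nabla\ell(Z_u),h_u^t\rangle\Big].\tag{3}$$

Fix the positions, the weights and $t$. The summands in (3) are independent, identically distributed and bounded. The inner product has mean zero, because $h_u^t$ is centered and independent of $Z_u$.

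The mean of $\ell(Z_u)+r_u$ is convex in the weights and invariant under permuting the weights of any one device. It is therefore smallest at uniform weights, where it equals $F_T(\mu)$.

The summands are uniformly Lipschitz in the weights, so a net of constant size suffices for them. There are at most $M^{nT+1}$ choices of positions and $t$. If $M\le e^{cN}$ with $c$ small, Hoeffding's inequality and a union bound give

$$F_T^*\ge F_T(\mu)-\delta/3\tag{4}$$

with probability tending to one.

Next, mix each device's list uniformly and average the server's corrections. The argument of the loss is at mean squared distance $O(1/M)$ from $\bar z$ in each block, and the cost concentrates as before. Hence $F_{\rm dual}\le F_{\rm mix}(\mu)+\delta$ with probability tending to one. This proves (a).

**Communication.** A party's list depends on $U$ only through the planted entry. Marginally, the position of that entry is uniform and independent of the list, and the entries are independent. Convexity and superadditivity in (F1) give

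$$\mathrm{KL}(\nu_{R_i}\|\nu)\le k_i/M.$$

By Lemma 1, Pinsker's inequality and Cauchy–Schwarz, a $C$-bit protocol distinguishes the two laws with advantage at most

$$\sqrt{(n+1)C/(2M)}.\tag{5}$$

Extend a given optimization protocol as follows. The devices send rounded final predictions and costs, using $O(N)$ bits. The server estimates the objective within $\delta/4$, and accepts if the estimate is below $F_T(\mu)-2\delta/3$.

It never accepts when (4) holds. It always accepts when the output has value below $F_T(\mu)-\delta$. Since $M\ge N^2$, we can take $c$ small and $N$ large so that (5) and the null failure probability of (4) sum to at most $\delta/2$.

Thus, under the planted law, the output has value below $F_T(\mu)-\delta$ with probability at most $\delta/2$. The bound on $F_1^*$ holds with probability at least $1/2$. Averaging over the instances that satisfy it gives one as required in (b). ∎

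**Proof of Corollary 1.** By Theorem 2(a) and closedness, $F_T(\mu)-F_{\rm mix}(\mu)\le\Gamma_T$ for every mixed model of every instance in $\mathcal C$. Part (a) follows from Theorem 1 and $F_{\rm dual}\le F_T^*$.

For (b), take an instance with gap at least $\Gamma_T-\delta'$ and an optimal mixed model $\mu$. Then $F_T(\mu)-F_{\rm mix}(\mu)\ge\Gamma_T-\delta'$. Apply Theorem 2(b) with accuracy $\delta'$ and $M=\lfloor e^{cN}\rfloor$. Since $F_T^*\le F_1^*$ and errors are nonnegative, every protocol with at most $cM$ bits has expected error at least $(1-\delta')(\Gamma_T-3\delta')$ on some instance. This exceeds $\Gamma_T-\delta$ for small $\delta'$, and the number of samples is proportional to $N$. ∎

**Proof of Corollary 2.** Letting $K\to\infty$ in Theorem 1 gives the upper bound on $\Gamma_T$.

For the lower bound, take one sample, $\ell(z)=Lz^2/2$, zero costs, and $\mu_i$ uniform on $\{\pm\rho_i\}$. Then $F_{\rm mix}(\mu)=0$ and $F_T(\mu)=\frac L{2T}\sum_i\rho_i^2$. Apply Theorem 2, where now $s=N$. The planted models have objective exactly zero. ∎

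### A.4 Proof of Theorem 4

Put $\alpha=4eT^4s/d^2$. If $\alpha>1/4$, the claimed bound exceeds one. Otherwise let $D=\lfloor1/(4\alpha)\rfloor$, so that $D\ge1/(8\alpha)$.

Fix a device, drop its index, and absorb its sign into $\chi$. The planted joint law of $(A,W,U)$ can be generated in the following order:

1. Draw a standard Gaussian $A$, with rows $a_j$, and an independent uniform frame $W$.
2. Draw independent signs $V_j$ with means $\chi(W^\top a_j)$.
3. Obtain $U$ by flipping each $V_j$ with probability $1/4$.

Since $\mathbb E\chi=0$, both $V$ and $U$ are uniform given $W$. Let $q_A$ be the density of $V$ given $A$. For an event $R$ concerning $A$, put $q_R=\mathbb E[q_A\mid A\in R]$. Then $\nu_R$ has density $\mathsf Nq_R$.

**Entropy.** Take a uniform orthogonal $d\times d$ matrix, and form $\lfloor d/T\rfloor\ge d/(2T)$ frames $W^{(1)},W^{(2)},\dots$ from disjoint groups of its columns. For each such matrix, the blocks $AW^{(l)}$ are independent standard Gaussians. By (F1),

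$$\sum_l\mathrm{KL}\big(\mathrm{law}(AW^{(l)}\mid R)\,\big\|\,\mathrm{law}(AW^{(l)})\big)\le\ln\frac1{P(R)}.$$

Each frame is uniformly distributed. Applying data processing to pass to $V$, and convexity to average over frames, we obtain

$$\mathrm{KL}(q_R\|1)\le\frac{2T}d\ln\frac1{P(R)}.\tag{6}$$

**Low degrees.** For two frames $W,W'$, the standard Gaussian vectors $W^\top a$ and $W'^\top a$ have cross-covariance $\Sigma=W^\top W'$. Diagonalize it by the singular value decomposition and expand in Hermite polynomials. Only degrees four and higher occur in $\chi$, so

$$\big|\mathbb E_a\,\chi(W^\top a)\chi(W'^\top a)\big|\le\|\Sigma\|_{\rm op}^4.$$

Let $W,W'$ be independent and uniform. Each entry of $\Sigma$ is distributed as a coordinate of a uniform unit vector. Its moment of order $4k$ is at most $(4k-1)!!/d^{2k}\le(2k/d)^{2k}$. Bounding the operator norm by the Frobenius norm gives

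$$\mathbb E\|\Sigma\|_{\rm op}^{4k}\le T^{4k}(2k/d)^{2k}.$$

The Fourier coefficient of $q_A$ at $J\subseteq[s]$ is $\mathbb E_W\prod_{j\in J}\chi(W^\top a_j)$. The rows are independent, so its mean square is at most $\mathbb E\|\Sigma\|_{\rm op}^{4|J|}$. Using $\binom sk\le(es/k)^k$, and $\alpha k\le1/2$ for $k\le2D$, we get

$$\mathbb E_A\|q_A^{\le2D}-1\|_2^2\le\sum_{k=1}^{2D}(\alpha k)^k\le\alpha\sum_{k\ge1}k2^{1-k}=4\alpha.\tag{7}$$

**Conclusion.** Under the null law and given the transcript, $A_i$ has law $P_i(\cdot\mid R_i)$. Thus $q_{R_i}$ is a conditional expectation of $q_{A_i}$. Jensen's inequality and (7) give

$$\mathbb E_P\|q_{R_i}^{\le2D}-1\|_2\le2\sqrt\alpha.$$

By Lemmas 1 and 2 and by (6), the distance between the transcripts is at most

$$\begin{aligned}
n\sqrt\alpha+\frac2{\sqrt D}\sum_i\mathbb E_P\sqrt{1+4Tk_i/d}
&\le n\sqrt\alpha+2\sqrt{8\alpha\,(n^2+4nTC/d)}\\
&\le14\sqrt{\alpha\,(n^2+nTC/d)}.
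\end{aligned}$$

Finally, $14\sqrt{4e}<50$. ∎

### A.5 Proof of Theorem 3

Part (a) is Theorem 1 with $L=1$, $\rho_i=2$ and $G=7n$. We prove (b). All implicit constants below are absolute.

**Step 1: a reference network.** For $g\sim\mathcal N(0,I_T)$, consider the networks $\sum_{k\le T}x_k\sigma(g^\top w_k)$ with $x$ in the simplex and unit vectors $w_k$. They all have mean $m=(2\pi)^{-1/2}$. By compactness, one of them, $f^*$, has the least variance $v$. Orthonormal directions with equal weights show that $v\le1/T$.

The squared coefficient of $\sigma$ on the normalized fourth Hermite polynomial is $1/(48\pi)$. So the fourth Hermite component $f_4$ of $f^*$ satisfies

$$\|f_4\|_2^2=\frac1{48\pi}\sum_{k,l}x_kx_l(w_k^\top w_l)^4\ge\frac1{48\pi T}.\tag{8}$$

We claim that $f^*$ is at $L^1$ distance at least $c_2/\sqrt T$ from the polynomials of degree at most three. Let $p$ be such a polynomial and put $u=f^*-m-p$. We may assume $\|u\|_1\le T^{-1/2}$. Then $\|p\|_1\le2T^{-1/2}$, so (F2) gives $\|u\|_2\le55T^{-1/2}$. By Hölder's inequality and (F2),

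$$\|f_4\|_2^2=\mathbb E[uf_4]\le\|u\|_{4/3}\|f_4\|_4\le9\sqrt{\|u\|_1\|u\|_2}\,\|f_4\|_2.$$

Together with (8), this proves the claim.

By the Hahn–Banach theorem, there is $\chi$ with $|\chi|\le1$ that is orthogonal to all polynomials of degree at most three and satisfies

$$\theta:=\mathbb E[\chi f^*]\ge c_2/\sqrt T.\tag{9}$$

**Step 2: the data.** Half of the samples have zero features and label $-11$. The other half have label $nm+11$, and their features follow one of the two laws of Theorem 4. We use the function $\chi$ from Step 1 and signs with $|\sum_i\zeta_i|\le1$. Note that $\|b\|\le7n$.

Under either law, the nonzero part of each $A_i$ is a standard Gaussian $(s/2)\times d$ matrix. By (F3), for large $c_1$, all the bounds $\lambda_{\max}(A_i^\top A_i)\le s$ hold with probability at least $0.995$.

For fixed networks, the expected loss is

$$\bar F=\frac14\,\mathbb E\Big(\sum_if_i(a_i)-nm-11\Big)^2+\frac14\Big(\sum_if_i(0)+11\Big)^2.\tag{10}$$

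Define

$$F_0=\frac{242+nv}4,\qquad\Delta=\frac{c_2^2\,n}{32T}.$$

**Step 3: under the null law, $\bar F\ge F_0$ for all networks.** For $\xi\sim\mathcal N(0,1)$, let

$$\psi(\tau,\beta)=\mathbb E\sigma(\tau\xi+\beta)-\sigma(\beta)=\mathbb E\sigma(\tau\xi-|\beta|).$$

This function is convex in $(\tau,|\beta|)\in[0,1]^2$. Its values at the corners $(1,0)$, $(0,0)$, $(0,1)$ and $(1,1)$ are $m$, $0$, $0$ and a number below $m/2$. Hence

$$0\le\psi(\tau,\beta)\le m-\frac m2(1-\tau+|\beta|).$$

Take any admissible network $f$. Put $\delta_k=1-|w_k|+|\beta_k|\in[0,2]$ and $x_+=\sum_{x_k>0}x_k$. Then

$$e(f):=m-\mathbb Ef(a)+f(0)\ge m(1-x_+)+\frac m2\sum_{x_k>0}x_k\delta_k.$$

We compare $f$ with a network $f'$ of the kind in Step 1. To form it, normalize every direction (choosing any unit vector if $w_k=0$) and remove the biases. Replace each $x_k$ by $|x_k|$, and add any missing mass to the first weight.

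The outer weights change by at most $2(1-x_+)$ in $\ell_1$. The negative weights have total mass at most $1-x_+$. Consequently,

$$\|f-f'\|_2\le\sum_k|x_k|\delta_k+2(1-x_+)\le\sum_{x_k>0}x_k\delta_k+4(1-x_+)\le\frac{4e(f)}m.$$

By rotation invariance, $\operatorname{Var}f'\ge v$. Since $v\le1$ and $8/m<22$, it follows that

$$\operatorname{Var}f\ge v-22e(f).$$

Under the null law the devices are independent. Apply $(11+t)^2\ge121+22t$ to the squared mean in the first term of (10), and to the second term. This gives

$$\bar F\ge\frac14\Big[242+\sum_i\big(22e(f_i)+\operatorname{Var}f_i\big)\Big]\ge F_0.$$

**Step 4: under the planted law, some networks have $\bar F\le F_0-\Delta$.** Condition on the frames and take $f_i(a)=f^*(W_i^\top a)$. Each of these has $f_i(0)=0$, mean $m$ and variance $v$.

Given $U_j$, the predictions on sample $j$ are independent, with means $m+\frac12\zeta_iU_j\theta$. Therefore

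$$\operatorname{Var}\sum_if_i(a_i)=nv+\frac{\theta^2}4\Big[\Big(\sum_i\zeta_i\Big)^2-n\Big]\le nv-\frac{n\theta^2}8.$$

Now (9) and (10) give $\bar F\le F_0-\Delta$.

**Step 5: from expected to empirical loss.** Put $\varepsilon=\Delta/(160n^2)$, which is of order $1/(nT)$. Work under the null law, on the Gaussian half of the samples. Consider the products of two functions, each of which is a neuron of some device or the constant $1$.

These products have sub-exponential norm $O(1)$. By Bernstein's inequality, each empirical mean deviates by more than $\varepsilon/2$ with probability at most $2e^{-\Omega(s\varepsilon^2)}$.

On the spectral event of Step 2, a neuron has norm $O(1)$ and is $O(1)$-Lipschitz in $(w,\beta)$, in both the empirical and the Gaussian $L^2$ norms. So it suffices to take a union bound over nets, involving $n^2(O(1)/\varepsilon)^{2(d+1)}$ products. We have $s\varepsilon^2=\Theta(c_1nTd)$. For large $c_1$, all products are therefore within $\varepsilon$ of their means with probability at least $0.99$.

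The coefficients in the first square of (10) have absolute sum at most $8n$. Thus every empirical loss is within $16n^2\varepsilon=\Delta/10$ of its mean, and

$$\mathbb P_{\rm null}[F_T^*\ge F_0-0.1\Delta]\ge0.99.\tag{11}$$

Under the planted law, the Gaussian samples are independent given the frames. For the networks of Step 4, the squared residual on one sample has variance $O(n^4)$. For large $c_1$, Chebyshev's inequality gives

$$\mathbb P_{\rm planted}[\text{Assumption 2 holds and }F_T^*\le F_0-0.9\Delta]\ge0.98.\tag{12}$$

**Step 6: an accurate protocol detects the planting.** Suppose a $C$-bit protocol has expected error at most $\Delta/100$ on every admissible instance. A device whose matrix violates the spectral bound replaces it by the zero matrix, so the protocol is defined on all inputs.

After it ends, the devices send rounded predictions. By (F3), $O(ns\log(nT))$ bits let the server estimate the loss within $0.1\Delta$. The server accepts if its estimate is at most $F_0-\Delta/2$.

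The event behind (11) includes the spectral bounds, so the null acceptance probability is at most $0.01$. By (12) and Markov's inequality, the planted acceptance probability is at least $0.98\cdot0.9$. The transcripts of the extended protocol are thus at distance at least $0.87$.

Let $C'=C+O(ns\log(nT))$ be its length. Theorem 4 and $s=c_1(nT)^3d$ imply

$$\frac{n^5T^7}d+\frac{n^4T^8\,C'}{d^2}\ge c_3$$

for an absolute constant $c_3>0$. For $d\ge c_0(nT)^{12}$ with $c_0$ large, the first term and the contribution of $C'-C$ together are at most $c_3/2$. Therefore

$$C\ge\frac{c_3\,d^2}{2n^4T^8}.$$

Since $\Delta/100$ is an absolute constant times $n/T$, this proves (b). ∎
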